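# Cautious Weight Decay Doubles, Rather Than Removes, the Spectral Norm Bound of Muon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decoupled weight decay with coefficient $\lambda$ confines Muon to the spectral norm ball of radius $1/\lambda$. Cautious weight decay (CWD) is meant to remove such constraints. We show that for Muon it does not: on weights with evenly spread, small entries, the constraint survives with radius $2/\lambda$. For the loss $\frac12\|X-A\|_F^2$ with an incoherent low-rank target and arbitrarily weak Gaussian gradient noise, the iterates almost surely approach $A$ with its singular values clipped at $2/\lambda$, up to an error that vanishes with growing dimension and shrinking noise. This holds for every initialization and every momentum coefficient. A target supported on a single entry is instead recovered at any size. The main tool is an inequality, uniform in the noise level, for the entrywise signs of the polar factor of a Gaussian matrix. We also treat general losses, show that the failure occurs with exact gradients, and show that masking before orthogonalization removes the bias.

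## 1 Introduction

> **Algorithm 1: Muon with cautious weight decay** [CWD25, Algorithm 5], with exact orthogonalization
>
> **given** $X_1\in\mathbb R^{n\times m}$, $M_0=0$, learning rates $\eta_t>0$, momentum $\beta\in[0,1)$, decay $\lambda>0$
>
> $M_t\gets\beta M_{t-1}+(1-\beta)G_t$, where $G_t$ is a stochastic gradient at $X_t$
>
> $O_t\gets\operatorname{msgn}(M_t)$
>
> $X_{t+1}\gets X_t-\eta_t\big(O_t+\lambda\,\mathbb I(O_t\odot X_t\ge0)\odot X_t\big)$

**Decoupled weight decay** changes the problem that an optimizer solves. For Muon [JJB+24], it replaces minimization of the loss $f$ by minimization over $\{\|X\|_{\rm op}\le1/\lambda\}$ [CLL25, SW25, PXA+25].

**Cautious weight decay**, due to Chen et al. [CWD25], decays a weight only when the update is already shrinking it. Its authors argue that this restores the stationary points of the original loss, and they list Muon among the optimizers covered.

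However, the mask acts on entries, while Muon acts on singular values. Muon gives unit size to every nonzero singular value of the momentum, including those that carry only noise or oscillation. These directions can decide almost all entrywise signs of $O_t$. We therefore ask: *which problem does Muon with cautious weight decay solve?* We obtain the following answers.

- **The mask is nearly a fair coin.** We bound the bias of the mask by the size of the mean update, uniformly in the gradient and the noise level (Theorem 1).

- **The constraint has radius $2/\lambda$.** For any smooth loss, a limit with small entries approximately satisfies the optimality conditions over the ball of this radius (Theorem 2). For strongly convex losses, convergence need not be assumed (Theorem 3). For the squared distance to an incoherent low-rank matrix, nothing is assumed about the iterates (Theorem 4).

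- **The cause is orthogonalization.** With exact gradients, the algorithm fails on a $2\times2$ quadratic from almost every initialization (Proposition 1), and the radius $2/\lambda$ appears exactly in a $6\times4$ example (Proposition 3). If the mask is computed from $M_t$, the bias vanishes with the noise (Proposition 2).

## 2 Background and Motivation

### 2.1 Setting

Throughout, $n\ge m\ge2$ and $f:\mathbb R^{n\times m}\to\mathbb R$ is continuously differentiable. We write $J$ for the all-ones matrix and
$$\rho:=\frac2\lambda,\qquad \mathbb B:=\{X:\|X\|_{\rm op}\le\rho\},\qquad f_A(X):=\tfrac12\|X-A\|_F^2 .$$
Appendix A contains the remaining notation. Two assumptions are in force everywhere.

**Assumption 1 (Learning rates).** $0<\eta_t<1/\lambda$, $\sum_t\eta_t=\infty$, and $\sum_t\eta_t^2<\infty$.

**Assumption 2 (Gradient noise).** $G_t=\nabla f(X_t)+\sigma Z_t$, where $\sigma\ge0$ and the $Z_t$ are independent copies of a matrix $Z$ with i.i.d. standard normal entries.

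The stationary noise level of the momentum, and a bound on its expected nuclear norm, are
$$\tau:=\sigma\sqrt{\frac{1-\beta}{1+\beta}},\qquad \zeta:=\tau m\sqrt n .$$

### 2.2 An orthogonal update cannot always switch the mask off

There are two arguments for unbiasedness in [CWD25] that bear on Muon. The Lyapunov argument (Appendix D.3 there) assumes that the update has the same entrywise signs as the momentum. This is true for Lion and false for Muon. The fixed-point heuristic (Appendix C there) assumes that the update settles down, but $O_t$ can oscillate while $X_t$ converges. The following obstruction shows that the conclusion itself fails.

**Proposition 1.** *For any $f$, $\beta$ and $\sigma\ge0$, if $M_t$ has rank $m$ for all large $t$, then*
$$\liminf_{t\to\infty}\ \min_{i,j}\,[X_t]_{ij}\le\frac{\sqrt{nm}}{\lambda(m-1)} .$$

*Proof.* Suppose that eventually all entries are at least some $c$ exceeding the right side. Two orthogonal columns cannot both be strictly negative, so $O_t$ has at least $m-1$ nonnegative entries, and the mask is on at each of them. Since $|\langle J,O_t\rangle|\le\|J\|_{\rm tr}=\sqrt{nm}$,
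$$\langle J,X_{t+1}-X_t\rangle\le-\eta_t\big(\lambda(m-1)c-\sqrt{nm}\big).$$
Hence $\langle J,X_t\rangle\to-\infty$, a contradiction. ∎

The rank condition holds almost surely when $\sigma>0$. For $f=f_A$ and $\sigma=\beta=0$, it holds for almost every $X_1$ (Lemma 8). Thus, with $n=m=2$ and $A=3J/\lambda$, Algorithm 1 with exact gradients fails to converge to $A$ from almost every start. Without weight decay the same iteration does converge, because each positive singular value $s$ of $X_t-A$ is replaced by $|s-\eta_t|$.

Proposition 1 uses only $m-1$ active entries of the mask. We next show that near equilibrium about half of all entries are active, which forces a much smaller constraint set.

## 3 The Implicit Constraint

In this section $\sigma>0$ is fixed and may be arbitrarily small.

### 3.1 Mean dynamics and the bias of the mask

For real $x$ and $o\ne0$,
$$\mathbb I(ox\ge0)\,x=\tfrac12x+\tfrac12|x|\operatorname{sgn}(o).\tag{1}$$
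Define the mean update and the mean entrywise sign of the update by
$$\bar O(G):=\mathbb E\operatorname{msgn}(G+\tau Z),\qquad \bar S(G):=\mathbb E\operatorname{sgn}\big(\operatorname{msgn}(G+\tau Z)\big).$$
By (1), the averaged drift of Algorithm 1 is
$$F(X)=-\frac{R(X)+E(X)}{\rho},\qquad R(X):=X+\rho\,\bar O(\nabla f(X)),\qquad E(X):=|X|\odot\bar S(\nabla f(X)).\tag{2}$$
Lemma 5 justifies this averaging. The term $-R/\rho$ is the drift of Muon with *ordinary* decay $\lambda/2$, so all of the caution resides in $E$. Our main inequality controls it.

**Theorem 1 (Mask inequality).** *There is an absolute constant $C_0$ such that for all $G\in\mathbb R^{n\times m}$ and $\tau>0$,*
$$\|\bar S(G)\|_F\le C_0\sqrt n\,\|\bar O(G)\|_F .$$

**Remark 1.** A deterministic sign pattern has Frobenius norm $\sqrt{nm}$. Most signs are therefore nearly unbiased whenever $\|\bar O\|_F\ll\sqrt m$, however large the signal-to-noise ratio. The factor $\sqrt n$ is optimal: take $G=cQ$ with $c\to\infty$, where $Q$ has orthonormal columns and no zero entry.

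For a threshold $h\ge0$, let
$$\epsilon_h:=\frac{C_0h\sqrt n}{\rho},\qquad \delta_h(X):=\big\|(|X|-hJ)^+\big\|_F .$$
The entries of $\bar S$ lie in $[-1,1]$, so Theorem 1 gives
$$\|E(X)\|_F\le\delta_h(X)+\epsilon_h\,\|\rho\,\bar O(\nabla f(X))\|_F .\tag{3}$$
An incoherent matrix with bounded rank and spectral norm $O(\rho)$ has entries at most $h=O(\rho/\sqrt{nm})$. For such a matrix, $\delta_h=0$ and $\epsilon_h=O(m^{-1/2})$.

### 3.2 Limits for general losses

A matrix $X\in\mathbb B$ is a KKT point of $\min_{\mathbb B}f$ if it minimizes $\langle\nabla f(X),\cdot\rangle$ over $\mathbb B$.

**Theorem 2.** *Almost surely, if $X_t$ converges to a matrix $X$, then there is $Y\in\mathbb B$ such that*
$$\langle\nabla f(X),Y\rangle\le\min_{Y'\in\mathbb B}\langle\nabla f(X),Y'\rangle+\rho\zeta
\quad\text{and}\quad
\|X-Y\|_F\le\delta_h(X)+2\epsilon_h\|X\|_F\ \text{ for all }h\ge0 .$$

The second bound involves neither $f$ nor $\sigma$. Up to the relative error $2\epsilon_h$, a limit can leave $\mathbb B$ only through entries larger than $h$.

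### 3.3 Convergence to the constrained minimizer

For strongly convex $f$, let $X^\circ:=\arg\min_{\mathbb B}f$.

**Theorem 3.** *Let $f$ be $C^2$ with $0<\alpha\le L$ and $\alpha I\preceq\nabla^2f\preceq LI$. Put $\kappa:=L/\alpha$, and let $h$ satisfy $\epsilon_h\sqrt\kappa\le\frac12$. Almost surely, if $B:=\limsup_t\|X_t\|_F$ is finite, then*
$$\limsup_{t\to\infty}\|X_t-X^\circ\|_F\le2\kappa\Big(\epsilon_hB+\limsup_{t\to\infty}\delta_h(X_t)\Big)+\sqrt{2\rho\zeta/\alpha}.$$

For $f=f_A$, we can remove all conditions on the trajectory. Let $A=U\Sigma V^\top$ be a compact SVD of rank $r\ge1$. Then $X^\circ$ is obtained from $A$ by clipping its singular values at $\rho$. Following [CR09], call $A$ *$\mu$-incoherent* if the rows of $U$ and $V$ have squared norms at most $\mu r/n$ and $\mu r/m$, respectively.

**Theorem 4.** *Let $f=f_A$ and $\zeta\le\rho$. For every $X_1$ and every $\beta\in[0,1)$, the following hold almost surely.*

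*(a) If $A$ has rank $r$, is $\mu$-incoherent, and satisfies $\|A\|_{\rm op}\le\Lambda\rho$, then*
$$\limsup_{t\to\infty}\|X_t-X^\circ\|_F\le C\Big(\frac{\rho}{\sqrt m}+\sqrt{\rho\zeta}\Big),$$
*where $C$ depends only on $r$, $\mu$ and $\Lambda$.*

*(b) If $A=a\,e_1e_1^\top$ with $a>0$, then $\limsup_t\|X_t-A\|_F\le C'\sqrt\zeta$, where $C'$ depends only on $a$, $\lambda$ and $m$.*

**Remark 2.** Take a rank-one target of spectral norm $10/\lambda$, and let $\sigma\to0$ and then $m\to\infty$. If the target has one nonzero entry, the final loss tends to zero. If all its entries are equal, the final loss tends to $0.64\,f_A(0)$. These two problems differ only by orthogonal changes of basis, under which Muon with ordinary decay is equivariant.

### 3.4 Masking before orthogonalization

The Lion-$\mathcal K$ differential equation in [CWD25, Table 1] masks by the sign of the momentum. For Muon this is a different algorithm from the one in their pseudocode, and it has the intended behavior.

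**Proposition 2.** *Replace the mask in Algorithm 1 by $\mathbb I(M_t\odot X_t\ge0)$. Almost surely, if $B_1:=\limsup_t\|X_t\|_1$ is finite, then*
$$\liminf_{t\to\infty}\|\nabla f(X_t)\|_{\rm tr}\le\zeta+\lambda\tau B_1 .$$
*If $f$ is also $\alpha$-strongly convex with minimizer $X^\star$, then $\limsup_t\|X_t-X^\star\|_F\le(\zeta+\lambda\tau B_1)/\alpha$. For $f=f_A$, almost surely $B_1\le\sqrt{nm}\,(2\|A\|_{\rm tr}+\zeta)$.*

**Table 1.** The matrix selected by Muon on $f_A$ as $\sigma\to0$.

| Decay rule | Target $A$ | Selected matrix | Result |
|---|---|---|---|
| Mask from $O_t$ | incoherent, low rank, $m\to\infty$ | $A$ clipped at $2/\lambda$ | Theorem 4(a) |
| Mask from $O_t$ | a single entry | $A$ | Theorem 4(b) |
| Mask from $M_t$ | arbitrary | $A$ | Proposition 2 |

## 4 An Exactly Solvable Example

Muon's own oscillation can take the place of noise. Let $H\in\{\pm1\}^{6\times4}$ have as its rows the six vectors with two entries of each sign.

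**Proposition 3.** *Let $\sigma=\beta=0$ and $f=f_A$, where $A=a^\star J\in\mathbb R^{6\times4}$ and $a^\star>0$. For almost every $X_1$ in the plane spanned by $J$ and $H$, the iterates converge to $X^\circ=\min(a^\star,\rho/\sqrt{24})\,J$.*

In this example the mask is on at exactly half of the entries at every late step. The proof is in Appendix F.

## 5 Related Work

**Implicit constraints of weight decay.** The constrained problems behind Lion and Muon were identified in [CLLL24, CLL25, SW25, PXA+25]. Xie and Li [XL24] characterized the limits of AdamW assuming convergence, and Theorem 2 follows that format. For ordinary decay, the norm bound comes from the triangle inequality. An entrywise mask destroys that argument, and Theorem 4(b) shows that the bound can then fail.

**Masked and scheduled decay.** Sign masks on updates were used in [LCLL24], and on decay in [CWD25], which is the closest work. The discrete-time theorem of [CWD25] concerns Adam, and our results contradict neither that theorem nor the experiments there. Apte [Apt26] removes the bias of Muon by shrinking the decay coefficient with the learning rate, and also uses $f_A$ as a test problem.

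**Nonconvergence of Muon.** Gonon, Muşat and Boumal [GMB26] study the oscillation of singular values on quadratics. Counterexamples on nonsmooth convex losses appear in [PKC+26, LLZ26]. The failure here occurs on a smooth, perfectly conditioned loss with vanishing learning rates.

**Techniques.** Entropy subadditivity on the sphere is due to Carlen, Lieb and Loss [CLL04], and we use its extension to the rotation group [BCLM11]. Appendix C adapts the ODE method of stochastic approximation [Ben99]. The Lyapunov function in Appendix E is a Fenchel dual objective, in the spirit of [Bac15]. The tension between low rank and sparsity comes from [CSPW11], and the observation behind Proposition 1 is standard in the study of orthogonal sign patterns [CS20].

## 6 Conclusion

For Muon, cautious weight decay acts on incoherent low-rank weights like ordinary decay at half strength. It lifts the spectral constraint for a single large entry, but not for the same matrix in a basis that spreads it evenly.

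The results have limits. They concern exact orthogonalization and vanishing learning rates, and do not cover a fixed number of Newton–Schulz steps. Our constant $C_0$ is large, so the estimates should be read as asymptotic in $m$. They are not informative for dense weights with a constant fraction of singular values of order $1/\lambda$. With exact gradients, we prove failure for almost every initialization, but identify the radius only on an invariant plane. We ran no experiments and make no claim about which mask trains networks better.

## Appendix A. Notation and Definitions

The spectral, nuclear, Frobenius and entrywise $\ell_1$ norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm tr}$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The operations $\odot$, $|\cdot|$, $(\cdot)^+$, $\operatorname{sgn}$ and $\mathbb I$ act entrywise. If $M=U\Sigma V^\top$ is a compact SVD, then $\operatorname{msgn}(M):=UV^\top$. This map commutes with left and right multiplication by orthogonal matrices.

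For $\tau>0$, the function $\mathcal K(G):=\mathbb E\|G+\tau Z\|_{\rm tr}$ is smooth and convex, with gradient $\bar O$. Since $\mathcal K(0)\le\tau\sqrt m\,\mathbb E\|Z\|_F\le\zeta$, convexity gives
$$\|\bar O(G)\|_{\rm op}\le1,\qquad\|G\|_{\rm tr}\le\mathcal K(G)\le\|G\|_{\rm tr}+\zeta,\qquad\langle G,\bar O(G)\rangle\ge\|G\|_{\rm tr}-\zeta.\tag{4}$$
We write $\mathbb L$ for the set of accumulation points of $(X_t)$.

## Appendix B. The Mask Inequality

By scaling, assume $\tau=1$. Let $g_1\ge\dots\ge g_m$ be the singular values of $G$, and let $k$ be the number of them that are at least $4\sqrt n$. Let $\Pi$ project onto the span of the first $k$ left singular vectors, and set
$$\Pi^\perp:=I-\Pi,\qquad G_{\rm hi}:=\Pi G,\qquad G_{\rm lo}:=\Pi^\perp G,\qquad N:=n-k .$$
If $k\le m/3$, then $N\ge2$. Lemmas 1 and 2 bound $k$ and $\|G_{\rm lo}\|_F$ in terms of $\bar O$. Lemma 3 bounds $\bar S$ in terms of the same two quantities.

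**Lemma 1.** $k\le4\|\bar O(G)\|_F^2$.

*Proof.* By equivariance, take $G$ diagonal. Fix $j\le k$. Let $G'$ be $G$ with its $(j,j)$ entry set to zero, and let $M'$ be $G+Z$ with row $j$ and column $j$ deleted.

Testing against a block-diagonal contraction gives $\|G+Z\|_{\rm tr}\ge g_j+Z_{jj}+\|M'\|_{\rm tr}$. By the triangle inequality, $\|G'+Z\|_{\rm tr}$ is at most $\|M'\|_{\rm tr}$ plus the Euclidean norms of row $j$ and column $j$ of $Z$. Therefore, by convexity,
$$g_j\,\bar O(G)_{jj}\ge\mathcal K(G)-\mathcal K(G')\ge g_j-2\sqrt n\ge g_j/2 .$$
So $k$ entries of $\bar O(G)$ are at least $\frac12$. ∎

**Lemma 2.** *If $k\le m/3$, then $\|G_{\rm lo}\|_F\le512\sqrt n\,\|\bar O(G)\|_F$.*

*Proof.* Again take $G$ diagonal. Put $M:=G_{\rm hi}+Z$, $O:=\operatorname{msgn}(M)$, and
$$\Gamma:=G_{\rm lo}O^\top\Pi^\perp,\qquad\Omega:=\Gamma-\Gamma^\top,\qquad\theta:=\frac1{64\sqrt n}.$$
Then $\Omega=\Pi^\perp\Omega\Pi^\perp$ is skew-symmetric, $\|\Omega\|_{\rm op}\le8\sqrt n$, and $\|\Omega\|_F\le2\|G_{\rm lo}\|_F$.

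Let $T:=(I-\theta^2\Omega^\top\Omega)^{1/2}\succeq I-\theta^2\Omega^\top\Omega$. The matrices $T\pm\theta\Omega$ are orthogonal. The matrix $MO^\top$ is positive semidefinite with trace $\|M\|_{\rm tr}$, and $\|\Pi^\perp MO^\top\Pi^\perp\|_{\rm op}\le\|Z\|_{\rm op}$ because $\Pi^\perp M=\Pi^\perp Z$. Testing $M\pm G_{\rm lo}$ against $(T\pm\theta\Omega)O$ gives
$$\begin{aligned}\tfrac12\big(\|M+G_{\rm lo}\|_{\rm tr}+\|M-G_{\rm lo}\|_{\rm tr}\big)&\ge\langle MO^\top,T\rangle+\theta\langle\Gamma,\Omega\rangle\\&\ge\|M\|_{\rm tr}-\theta^2\|Z\|_{\rm op}\|\Omega\|_F^2+\tfrac\theta2\|\Omega\|_F^2 .\end{aligned}\tag{5}$$

We next bound $\mathbb E\|\Omega\|_F^2$ from below. Let $W$ be an independent Haar orthogonal transformation of $\operatorname{range}\Pi^\perp$, extended by the identity. Since $WM$ has the law of $M$, the matrix $\Gamma W^\top$ has the law of $\Gamma$. On that subspace $\mathbb E[W_{ab}W_{cd}]=\delta_{ac}\delta_{bd}/N$, so $\mathbb E\operatorname{tr}(\Gamma^2)=\mathbb E\|\Gamma\|_F^2/N$. Hence
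$$\mathbb E\|\Omega\|_F^2=2\Big(1-\frac1N\Big)\mathbb E\|\Gamma\|_F^2\ge\sum_{j>k}g_j^2\,\mathbb E\|\Pi^\perp Oe_j\|_2^2 .$$
The last $m-k$ columns of $O$ are exchangeable unit vectors, and $\|\Pi O\|_F^2\le k$. Each expectation in the sum is therefore at least $1-k/(m-k)\ge\frac12$. This gives $\mathbb E\|\Omega\|_F^2\ge\frac12\|G_{\rm lo}\|_F^2$.

Take expectations in (5), using $\mathcal K(G_{\rm hi}-G_{\rm lo})=\mathcal K(G)$ and the standard bound $\mathbb E\|Z\|_{\rm op}\le2\sqrt n$. With convexity, we obtain
$$\langle G_{\rm lo},\bar O(G)\rangle\ge\mathcal K(G)-\mathcal K(G_{\rm hi})\ge\Big(\frac\theta4-8\sqrt n\,\theta^2\Big)\|G_{\rm lo}\|_F^2=\frac{\|G_{\rm lo}\|_F^2}{512\sqrt n}.$$
Cauchy–Schwarz finishes the proof. ∎

**Fact 1** ([BCLM11, Proposition 9]). *Let $u_j\in\mathbb R^N$ be unit vectors and $c_j>0$, with $\sum_jc_ju_ju_j^\top\preceq I$. For Haar-distributed $W\in SO(N)$ and nonnegative measurable functions $\phi_j$,*
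$$\mathbb E\prod_j\phi_j(Wu_j)^{c_j/2}\le\prod_j\big(\mathbb E\,\phi_j(Wu_j)\big)^{c_j/2}.$$

We need the entropy form of this fact. Let $\nu$ be a law on $SO(N)$ with a positive continuous density. For a function $\psi$ of $W$, let $\mathcal D_\nu(\psi)$ be the relative entropy of its law under $\nu$ with respect to its law under Haar measure.

Take $\phi_j$ to be the density of $Wu_j$ under $\nu$. The Gibbs variational inequality and Fact 1 give
$$\mathcal D_\nu(W)\ge\mathbb E_\nu\sum_j\frac{c_j}2\log\phi_j(Wu_j)=\sum_j\frac{c_j}2\,\mathcal D_\nu(Wu_j).$$
If each $\phi_j$ depends only on the first coordinate, Fact 1 becomes an inequality for the uniform unit vector $W^\top e_1$. The same argument then applies to the one-dimensional marginals of a law on the sphere. Combining the two inequalities, whenever $\sum_ia_ia_i^\top\preceq I$ and $\sum_jb_jb_j^\top\preceq I$,
$$\sum_{i,j}\|a_i\|_2^2\|b_j\|_2^2\,\mathcal D_\nu(\langle a_i,Wb_j\rangle)\le2\sum_j\|b_j\|_2^2\,\mathcal D_\nu(Wb_j)\le4\,\mathcal D_\nu(W).\tag{6}$$

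**Lemma 3.** *If $k\le m/3$, then $\|\bar S(G)\|_F^2\le12nk+32\|G_{\rm lo}\|_F^2$.*

*Proof.* Here we keep the original coordinates. Let $M:=G_{\rm hi}+Z$, and let $W$ be an independent Haar rotation of $\operatorname{range}\Pi^\perp$, extended by the identity. Then $WM$ has the law of $M$.

Let $p$ be the density of the law of $G+Z$ with respect to the law of $M$. Let $\mathbb Q$ be the law of $(M,W)$ reweighted by $p(WM)$. Under $\mathbb Q$, the matrix $WM$ is distributed as $G+Z$. The relative entropy of $\mathbb Q$ with respect to the original product law is $\frac12\|G_{\rm lo}\|_F^2$. If $\nu$ is the conditional law of $W$ given $M$ under $\mathbb Q$, the chain rule gives
$$\mathbb E_{\mathbb Q}\,\mathcal D_\nu(W)\le\tfrac12\|G_{\rm lo}\|_F^2 .\tag{7}$$

Fix $M$ of rank $m$, and let $O:=\operatorname{msgn}(M)$. Then
$$\operatorname{msgn}(WM)_{ij}=c_{ij}+\langle a_i,Wb_j\rangle,\qquad c_{ij}:=(\Pi O)_{ij},\quad a_i:=\Pi^\perp e_i,\quad b_j:=\Pi^\perp Oe_j .$$
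These vectors satisfy the hypotheses of (6), and
$$\sum_i(1-\|a_i\|_2^2)=k,\qquad\sum_j(1-\|b_j\|_2^2)=\sum_{i,j}c_{ij}^2\le k .$$
Call $(i,j)$ *good* if $\|a_i\|_2^2\ge\frac12$ and $\|b_j\|_2^2\ge\frac12$. At most $2k$ rows and $2k$ columns fail, so at most $4nk$ pairs are not good.

A coordinate $y$ of a uniform unit vector in $\mathbb R^N$ is symmetric and satisfies $\Pr(|y|\le s)\le\sqrt N s$. For a good pair and Haar-distributed $W$, the mean of $\operatorname{sgn}(c_{ij}+\langle a_i,Wb_j\rangle)$ is thus at most $2\sqrt n\,|c_{ij}|$ in absolute value. By Pinsker's inequality, its mean $s_{ij}$ under $\nu$ satisfies
$$|s_{ij}|\le2\sqrt n\,|c_{ij}|+\sqrt{2\,\mathcal D_\nu(\langle a_i,Wb_j\rangle)} .$$
Square this bound, sum over good pairs using (6), and use $|s_{ij}|\le1$ for the other pairs:
$$\sum_{i,j}s_{ij}^2\le4nk+8nk+64\,\mathcal D_\nu(W).$$
Since $\bar S(G)_{ij}=\mathbb E_{\mathbb Q}\,s_{ij}$, Jensen's inequality and (7) give the claim. ∎

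*Proof of Theorem 1.* If $k>m/3$, Lemma 1 gives $\|\bar S\|_F^2\le nm<3nk\le12n\|\bar O\|_F^2$. Otherwise Lemmas 1–3 give
$$\|\bar S\|_F^2\le(48+32\cdot512^2)\,n\,\|\bar O\|_F^2 .$$
Thus $C_0=3000$ suffices. ∎

## Appendix C. From the Iterates to the Mean Dynamics

The noise part of $M_t$ is $\xi_t:=\sigma(1-\beta)\sum_{j\le t}\beta^{t-j}Z_j$. It has the law of $\tau(1-\beta^{2t})^{1/2}Z$.

**Lemma 4.** *Let $\phi$ be Lipschitz. Almost surely, for every sequence of integer intervals $I_q$ with $\min I_q\to\infty$ and $\sum_{t\in I_q}\eta_t$ bounded,*
$$\sum_{t\in I_q}\eta_t\big(\phi(\xi_t)-\mathbb E\phi(\tau Z)\big)\to0 .$$

*Proof.* Let $\mathcal F_t$ be generated by $Z_1,\dots,Z_t$, and be trivial for $t\le0$. Write $\phi(\xi_t)-\mathbb E\phi(\xi_t)=\sum_{l\ge0}d_{t,l}$, where
$$d_{t,l}:=\mathbb E[\phi(\xi_t)\mid\mathcal F_{t-l}]-\mathbb E[\phi(\xi_t)\mid\mathcal F_{t-l-1}].$$
Resampling $Z_{t-l}$ shows that $\|d_{t,l}\|_{L^2}\le c\beta^l$, with $c$ independent of $t$ and $l$. For fixed $l$, the $d_{t,l}$ are martingale differences. Doob's inequality, summed over $l$, gives
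$$\Big\|\sup_{T\ge s}\Big|\sum_{t=s}^T\eta_t\big(\phi(\xi_t)-\mathbb E\phi(\xi_t)\big)\Big|\Big\|_{L^2}\le\frac{2c}{1-\beta}\Big(\sum_{t\ge s}\eta_t^2\Big)^{1/2}.$$
The right side tends to zero, so the series converges almost surely. Finally, $\mathbb E\phi(\xi_t)\to\mathbb E\phi(\tau Z)$. ∎

**Lemma 5.** *Let $\sigma>0$. Almost surely, if $(X_t)$ is bounded, then each $X\in\mathbb L$ equals $\gamma(0)$ for a solution $\gamma:[-1,1]\to\mathbb L$ of $\dot\gamma=F(\gamma)$. In particular:*

*(i) if $X_t\to X$, then $F(X)=0$;*

*(ii) if $X$ maximizes a $C^1$ function $\mathcal H$ over $\mathbb L$, then $\langle\nabla\mathcal H(X),F(X)\rangle=0$.*

*The same holds for the mask of Proposition 2, with $\bar S(G)$ replaced by $\mathbb E\operatorname{sgn}(G+\tau Z)$ in (2).*

*Proof.* Work on the event where Lemma 4 holds for a countable convergence-determining family of bounded Lipschitz functions. Boundedness gives $\|X_{t+1}-X_t\|_F=O(\eta_t)$. Uniform continuity of $\nabla f$ on compact sets then gives $M_t=\nabla f(X_t)+\xi_t+o(1)$.

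Place $X_t$ at time $s_t:=\sum_{j<t}\eta_j$ and interpolate linearly. Let $X_{t_q}\to X$. By Arzelà–Ascoli, a subsequence of the paths recentered at $s_{t_q}$ converges uniformly on $[-1,1]$ to a Lipschitz path $\gamma$ in $\mathbb L$ with $\gamma(0)=X$.

Consider the measures with mass $\eta_t$ at $(s_t-s_{t_q},\xi_t)$, for $|s_t-s_{t_q}|\le1$. By Lemma 4 on subintervals, they converge weakly to the product of Lebesgue measure and the law of $\tau Z$. The measures with mass $\eta_t$ at $(s_t-s_{t_q},X_t,M_t)$ therefore converge to the image of this product under
$$(s,\xi)\mapsto\big(s,\ \gamma(s),\ \nabla f(\gamma(s))+\xi\big).$$
For bounded $X$, the direction of a step is a bounded function of $(X,M)$. By (1), it is continuous wherever $M$ has rank $m$ and neither $M$ nor $\operatorname{msgn}(M)$ has a zero entry. The remaining $M$ form a Lebesgue null set, because the columns of $\operatorname{msgn}(Z)$ are uniform on the sphere. The portmanteau theorem now gives
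$$\gamma(s)-\gamma(0)=\int_0^sF(\gamma(u))\,du .$$
The functions $\bar O$ and $\bar S$ are Gaussian convolutions of bounded functions, so $F$ is continuous and $\gamma$ is $C^1$. In case (i), $\gamma$ is constant. In case (ii), $\mathcal H\circ\gamma$ has an interior maximum at $0$. ∎

**Lemma 6.** *Let $f=f_A$ and $\sigma\ge0$, with either mask. Almost surely $(X_t)$ is bounded. If $\sigma>0$, then also $\|X\|_F\le2\|A\|_{\rm tr}+\zeta$ for all $X\in\mathbb L$.*

*Proof.* Put $x_j:=\|X_j\|_F$. For any $0/1$ mask, $\eta_j\lambda<1$ gives
$$x_{j+1}\le x_j+\eta_j\sqrt m,\qquad x_{j+1}^2\le x_j^2-2\eta_j\langle X_j,O_j\rangle+2m\eta_j^2 .$$
Moreover, $\langle X_j,O_j\rangle\ge x_j-2\|M_j-X_j\|_{\rm tr}$, and
$$M_j-X_j=\xi_j-(1-\beta^j)A-\beta^jX_1-\sum_{i<j}\beta^{j-i}(X_{i+1}-X_i).$$
Suppose $(x_t)$ is unbounded. Take times $t\to\infty$ with $x_t=\max_{j\le t}x_j$, and intervals $I=\{s,\dots,t-1\}$ with $1\le\sum_I\eta_j\le2$. Since $\|X_{i+1}-X_i\|_F\le\eta_i(\sqrt m+\lambda x_t)$ for $i<t$, we have, uniformly in $j\in I$,
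$$x_j\ge x_t-2\sqrt m,\qquad\|M_j-X_j\|_{\rm tr}\le\|\xi_j\|_{\rm tr}+o(x_t).$$
Lemma 4 gives $\sum_I\eta_j\|\xi_j\|_{\rm tr}=O(1)$. Hence $0\le x_t^2-x_s^2\le-2x_t+o(x_t)$, a contradiction.

Now let $\sigma>0$, and let $X$ maximize $\|X\|_F^2$ over $\mathbb L$. The decay part of $F(X)$ has nonpositive inner product with $X$. Lemma 5(ii) and (4) give
$$0\ge\langle X,\bar O(X-A)\rangle\ge\|X-A\|_{\rm tr}-\zeta-\|A\|_{\rm tr}\ge\|X\|_F-2\|A\|_{\rm tr}-\zeta .\qquad∎$$

## Appendix D. Fixed-Point Analysis

*Proof of Theorem 2.* Let $G:=\nabla f(X)$ and $Y:=-\rho\,\bar O(G)$. By (4), $Y\in\mathbb B$ and $\langle G,Y\rangle\le-\rho\|G\|_{\rm tr}+\rho\zeta$. This is the first claim.

Lemma 5(i) gives $Y=X+E(X)$. Since $|E(X)|\le|X|$ entrywise, $\|Y\|_F\le2\|X\|_F$. Then (3) gives
$$\|X-Y\|_F\le\delta_h(X)+\epsilon_h\|Y\|_F\le\delta_h(X)+2\epsilon_h\|X\|_F .\qquad∎$$

## Appendix E. Lyapunov Functions and Convergence

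Write $G^\circ:=\nabla f(X^\circ)$. Optimality of $X^\circ$ means that $\langle X^\circ,G^\circ\rangle=-\rho\|G^\circ\|_{\rm tr}$. Since $\rho\bar O=R-X$, inequality (3) implies
$$\|E(X)\|_F\le\delta_h(X)+\epsilon_h\big(\|R(X)\|_F+\|X\|_F\big).\tag{8}$$

**Lemma 7.** *Let $f$ be as in Theorem 3 and $\sigma>0$. Almost surely, if $(X_t)$ is bounded, there is $\hat X\in\mathbb L$ with*
$$\|R(\hat X)\|_F\le\sqrt\kappa\,\|E(\hat X)\|_F,\qquad\max_{X\in\mathbb L}\|X-X^\circ\|_F\le\sqrt\kappa\,\|R(\hat X)\|_F+\sqrt{2\rho\zeta/\alpha}.$$

*Proof.* Let $f^*$ be the convex conjugate of $f$, and define
$$\Phi:=\rho\,\mathcal K+f^*,\qquad\mathcal H(X):=\Phi(\nabla f(X)).$$
Then $\nabla\Phi(\nabla f(X))=R(X)$ and $\nabla\mathcal H=\nabla^2f\,R$. Let $\hat X$ maximize $\mathcal H$ over the compact set $\mathbb L$. Lemma 5(ii) gives $\langle\nabla^2f\,R,\,R+E\rangle=0$ at $\hat X$. Cauchy–Schwarz in the Hessian inner product proves the first inequality.

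The function $\Phi$ is $1/L$-strongly convex, so $\mathcal H(\hat X)-\min\Phi\le\frac L2\|R(\hat X)\|_F^2$. For $X\in\mathbb L$ and $G=\nabla f(X)$,
$$\begin{aligned}\tfrac\alpha2\|X-X^\circ\|_F^2&\le f(X^\circ)-f(X)-\langle G,X^\circ-X\rangle\\&=f^*(G)-f^*(G^\circ)-\langle X^\circ,G-G^\circ\rangle\\&\le f^*(G)+\rho\|G\|_{\rm tr}-f^*(G^\circ)-\rho\|G^\circ\|_{\rm tr}\\&\le\Phi(G)-\Phi(G^\circ)+\rho\zeta\\&\le\tfrac L2\|R(\hat X)\|_F^2+\rho\zeta ,\end{aligned}$$
where the fourth line uses (4). ∎

*Proof of Theorem 3.* Let $\delta:=\limsup_t\delta_h(X_t)$. At $\hat X$, Lemma 7 and (8) give
$$\|R\|_F\le\sqrt\kappa\,(\delta+\epsilon_hB)+\tfrac12\|R\|_F .$$
Hence $\|R(\hat X)\|_F\le2\sqrt\kappa(\delta+\epsilon_hB)$. Insert this in the second inequality of Lemma 7. ∎

*Proof of Theorem 4.* By Lemma 6, the iterates are bounded, and $\|X\|_F\le B:=2\|A\|_{\rm tr}+\rho$ on $\mathbb L$. Define
$$\mathcal PX:=UU^\top XVV^\top,\qquad X_\perp:=X-\mathcal PX,\qquad\ell:=2\sqrt r\,(B+\|A\|_F)+B .$$
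The projection $\mathcal P$ fixes both $A$ and $X^\circ$.

Let $X\in\mathbb L$ and $G=X-A$. The quantity $\|G\|_{\rm tr}^2-\|G\|_F^2$ is nondecreasing in each singular value, and $\mathcal P$ does not increase singular values. Therefore $\|G\|_{\rm tr}^2\ge\|\mathcal PG\|_{\rm tr}^2+\|X_\perp\|_F^2$ (compare [BK90]). Since $2\|\mathcal PG\|_{\rm tr}+\|X_\perp\|_F\le\ell$, it follows that
$$\|G\|_{\rm tr}-\|\mathcal PG\|_{\rm tr}\ge\|X_\perp\|_F^2/\ell .\tag{9}$$

*Part (a).* The difficulty is that $X_\perp$ may have large entries. We show that its contribution to $E$ is strictly dominated by $R$, up to a noise term.

Write $R=D+\Delta$, with $D:=X-X^\circ=G-G^\circ$ and $\Delta:=\rho\,\bar O(G)+X^\circ$. By optimality of $X^\circ$, we have $\langle\Delta,G^\circ\rangle\le0$. Together with (4) and (9), this gives
$$\langle\Delta,D\rangle\ge\langle\Delta,G\rangle\ge\rho\big(\|G\|_{\rm tr}-\zeta-\|\mathcal PG\|_{\rm tr}\big)\ge\frac\rho\ell\|X_\perp\|_F^2-\rho\zeta .$$
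Also $\|D\|_F\ge\|X_\perp\|_F$, so $\|R\|_F^2\ge(1+2\rho/\ell)\|X_\perp\|_F^2-2\rho\zeta$. Thus
$$\|X_\perp\|_F\le\vartheta\,\|R\|_F+\sqrt{2\rho\zeta},\qquad\vartheta:=(1+2\rho/\ell)^{-1/2}<1 .$$
By incoherence, every entry of $\mathcal PX$ is at most $h:=\mu rB/\sqrt{nm}$ in absolute value. For this threshold,
$$\delta_h(X)\le\|X_\perp\|_F,\qquad\epsilon_h=\frac{C_0\,\mu rB}{\rho\sqrt m}.$$
Apply Lemma 7 with $\alpha=\kappa=1$, and then (8). At $\hat X$ we get
$$(1-\vartheta-\epsilon_h)\,\|R\|_F\le\epsilon_hB+\sqrt{2\rho\zeta}.$$
Both $B/\rho$ and $1/(1-\vartheta)$ are bounded in terms of $r$ and $\Lambda$. If $\epsilon_h\le(1-\vartheta)/2$, the second inequality of Lemma 7 proves (a). Otherwise $m$ is bounded in terms of $r,\mu,\Lambda$, and (a) follows from $\|X-X^\circ\|_F\le B+\|A\|_F$ by enlarging $C$.

*Part (b).* Now $X_\perp$ is $X$ with its $(1,1)$ entry set to zero. The decay part of $F(X)$ therefore has nonpositive inner product with $X_\perp$. At a maximizer of $\|X_\perp\|_F^2$ over $\mathbb L$, Lemma 5(ii), (4) and (9) give
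$$0\ge\langle X_\perp,\bar O(G)\rangle\ge\|G\|_{\rm tr}-\zeta-|G_{11}|\ge\|X_\perp\|_F^2/\ell-\zeta .$$
So $\|X_\perp\|_F\le\sqrt{\ell\zeta}$ throughout $\mathbb L$.

Put $\omega:=\zeta+\sqrt{m\ell\zeta}$, $g:=G_{11}$ and $o:=\operatorname{msgn}(G+\tau Z)_{11}$. On $\mathbb L$,
$$\mathbb E[go]=\langle G-X_\perp,\bar O(G)\rangle\ge|g|-\omega .$$
Since $|o|\le1$, this implies $|g|\Pr(go\le0)\le\omega$. If $gX_{11}<0$, then $0<X_{11}<a$, and $oX_{11}\ge0$ forces $go\le0$. At a maximizer of $g^2$ over $\mathbb L$, Lemma 5(ii) therefore gives
$$0=\mathbb E[go]+\lambda gX_{11}\Pr(oX_{11}\ge0)\ge|g|-(1+\lambda a)\,\omega .$$
Hence $\|X-A\|_F\le\sqrt{\ell\zeta}+(1+\lambda a)\omega$ on $\mathbb L$. As $\zeta\le\rho$, this proves (b). ∎

*Proof of Proposition 2.* Let $G=\nabla f(X)$. Whenever $(G_{ij}+\tau Z_{ij})X_{ij}\ge0$, we have $-G_{ij}X_{ij}\le\tau|Z_{ij}X_{ij}|$. By (4), the drift of the modified algorithm satisfies
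$$\langle G,F(X)\rangle\le-\|G\|_{\rm tr}+\zeta+\lambda\tau\|X\|_1 .$$
By Lemma 5(ii), a maximizer $\hat X$ of $f$ over $\mathbb L$ has $\|\nabla f(\hat X)\|_{\rm tr}\le\zeta+\lambda\tau B_1$. This proves the first claim. Under strong convexity, every $X\in\mathbb L$ satisfies
$$\tfrac\alpha2\|X-X^\star\|_F^2\le f(\hat X)-f(X^\star)\le\tfrac1{2\alpha}\|\nabla f(\hat X)\|_F^2 ,$$
which proves the second. The last claim follows from Lemma 6. ∎

## Appendix F. Exact Gradients

**Lemma 8.** *Let $f=f_A$ and $\sigma=\beta=0$. For almost every $X_1$, the matrix $M_t=X_t-A$ has rank $m$ for all $t$.*

*Proof.* Fix $t$ and a $0/1$ matrix $P$. The map
$$X\mapsto(J-\eta_t\lambda P)\odot X-\eta_t\operatorname{msgn}(X-A)$$
is analytic on the open set where $X-A$ has rank $m$. Each connected component of this set is a cone with vertex $A$. The derivative of $\operatorname{msgn}$ is homogeneous of degree $-1$, so along each ray the Jacobian determinant tends to $\prod_{i,j}(1-\eta_t\lambda P_{ij})>0$. By analyticity it is nonzero almost everywhere, and so preimages of null sets are null. There are finitely many masks $P$, and the rank-deficient matrices form a null set. Induction on $t$ completes the proof. ∎

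*Proof of Proposition 3.* The rows and columns of $H$ sum to zero, and $H^\top H=8I-2\,\mathbf 1\mathbf 1^\top$. Hence
$$\operatorname{msgn}(pJ+qH)=\frac{\operatorname{sgn}(p)}{\sqrt{24}}\,J+\frac{\operatorname{sgn}(q)}{\sqrt8}\,H .$$
The plane spanned by $J$ and $H$ is closed under entrywise operations, so $X_t=a_tJ+b_tH$ for all $t$.

Each step acts on this plane through one of finitely many affine maps. These maps are invertible, since their linear parts multiply entries by $1$ or $1-\eta_t\lambda$. Thus $b_t\ne0$ for all $t$, unless $X_1$ lies in a countable union of lines.

Since $1/\sqrt8>1/\sqrt{24}$, we then have $\operatorname{sgn}(O_t)=\operatorname{sgn}(b_t)H$. By (1),
$$\begin{aligned}a_{t+1}&=a_t-\eta_t\Big(\frac{\operatorname{sgn}(a_t-a^\star)}{\sqrt{24}}+\frac{a_t+\operatorname{sgn}(a_t)\min(|a_t|,|b_t|)}\rho\Big),\\ b_{t+1}&=b_t-\eta_t\operatorname{sgn}(b_t)\Big(\frac1{\sqrt8}+\frac{|b_t|+\max(|a_t|,|b_t|)}\rho\Big).\end{aligned}$$
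Both sequences are bounded by Lemma 6. So $|b_{t+1}|\le\max(|b_t|-\eta_t/\sqrt8,\ c\eta_t)$ for a constant $c$, and Assumption 1 gives $b_t\to0$.

The first recursion now reads
$$a_{t+1}=a_t-\eta_t\big(\psi(a_t)+o(1)\big),\qquad\psi(a):=\frac{\operatorname{sgn}(a-a^\star)}{\sqrt{24}}+\frac a\rho .$$
With $a^\circ:=\min(a^\star,\rho/\sqrt{24})$, we have $\psi(a)\operatorname{sgn}(a-a^\circ)\ge|a-a^\circ|/\rho$. Fix $\varepsilon>0$. For large $t$, whenever $|a_t-a^\circ|\ge\varepsilon$, this distance decreases by at least $\eta_t\varepsilon/(2\rho)$. The steps tend to zero and $\sum_t\eta_t=\infty$, so $\limsup_t|a_t-a^\circ|\le\varepsilon$. Therefore $X_t\to a^\circ J=X^\circ$. ∎
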